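\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{bm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
{\theoremstyle{remark} \newtheorem{remark}{Remark}}

\newcommand{\eps}{\varepsilon}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\dD}{d_{\partial\Omega}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{{\bm a}}
\newcommand{\vp}{{\bm p}}
\newcommand{\vphi}{{\bm \phi}}
\newcommand{\vpsi}{{\bm \psi}}
\newcommand{\vTheta}{{\bm \Theta}}
\newcommand{\BR}{\overline{B(0,R)}}
\DeclareMathOperator\Div{div}

\begin{document}

\title[Convergence of a deep least-squares method]{A short convergence proof for a deep least-squares method for the obstacle problem}
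\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the convergence theorem of Acosta, Bel\'en, Bersetche and Borthagaray for a deep first-order system least-squares (FOSLS) method for the obstacle problem. The proof compares the computed networks with one fixed competitor and uses no $\Gamma$-convergence. The theorem has two readings, according to whether its exceptional null set may depend on the sequence of parameters. We prove the first with one hypothesis fewer than the original. We show by an example that the second is false for general Lipschitz activations, and prove it under a pointwise continuity condition that the usual activations satisfy.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

The obstacle problem is the model example of an elliptic variational inequality \cite{KS}. F\"uhrer \cite{Fuhrer} characterized its solution, flux and contact force as the minimizer of a first-order least-squares functional. Acosta, Bel\'en, Bersetche and Borthagaray \cite{ABBB} minimize a Monte Carlo approximation of this functional over neural networks with bounded parameters. Their main result \cite[Theorem 4.3]{ABBB} states that, for a suitable network size and parameter bound, asymptotic minimizers of the sampled loss almost surely end up within a given tolerance of the solution.

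The proof in \cite{ABBB} establishes a local Lipschitz bound for the functional, the convergence of sets of quasi-minimizers, and the almost sure $\Gamma$-convergence of the sampled losses, and then applies the fundamental theorem of $\Gamma$-convergence. It takes coercivity from \cite{Fuhrer} and the argument for the lim-inf inequality from \cite{BB}. Our starting point is that the limits of the computed parameters need not be identified. The functional vanishes at the solution and controls the error, so it is enough to find one network with small loss and to know that sampling does not underestimate the loss in the limit. The whole proof consists of Proposition \ref{prop:coercivity}, the bound \eqref{eq:envelope}, Lemma \ref{lem:sampling} and the chain of inequalities \eqref{eq:chain}, and it uses only textbook results.

One point in the statement of \cite[Theorem 4.3]{ABBB} requires care: the words ``almost surely'' may be read after or before the choice of the sequence of parameters. In the first case, we prove the theorem as stated, and its continuity hypothesis (H2) is not needed. The same proof allows the parameters to depend on the $N$ sample points in any way, provided they are stored with $o(N)$ binary digits. In the second case, where one null set must serve for all sequences of real parameters, the theorem is false under its stated hypotheses (Proposition \ref{prop:counterexample}). We prove it with (H2) replaced by a pointwise counterpart, which holds for all piecewise $C^1$ Lipschitz activations and for the hybrid step networks analyzed in \cite{ABBB}.

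\subsection{Related work}
The $\Gamma$-convergence analysis in \cite{ABBB} comes from \cite{BB}, which treats linear elliptic equations and smooth activations. We know of no other proof of the theorem, but the tools we use are not new. The coercivity estimate is \cite[Theorem 1]{Fuhrer}. We prove it from the same sign conditions, in the manner of functional a posteriori estimates; see \cite[Corollary 3.4]{Damircheli} for a parabolic version of the computation. Comparison with a fixed competitor, combined with the strong law for infima over small balls, is Wald's method for proving consistency of estimators \cite{Wald}, \cite[Theorem 5.14]{vdV}. The use of Hoeffding's inequality \cite{Hoeffding} on a finite class is standard in learning theory. In \cite{MFDL}, a uniform law of large numbers on a compact class of functions gives the convergence of neural residual minimization with random collocation. Finally, our counterexample is related to the quadrature overfitting described in \cite{RTOP} and to the failure of uniform laws for subdifferentials of Lipschitz functions \cite{TR}, where the examples are also built from primitives of characteristic functions.

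\subsection{Organization of the paper}
Section \ref{sec:formulation} contains the least-squares formulation and its coercivity, and Section \ref{sec:method} fixes the method and the hypotheses. We prove the theorem in Section \ref{sec:analysis} and then check the pointwise condition for concrete networks. Section \ref{sec:counterexample}, on which the proof does not depend, gives the counterexample.

\section{Variational formulation and least-squares functional} \label{sec:formulation}

Throughout, $\Omega\subset\R^d$ is a bounded Lipschitz domain, $f\in L^2(\Omega)$ and $g\in H^1_0(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $C_P$ for the constant in the Poincar\'e inequality $\|w\|\le C_P\|\nabla w\|$ on $H^1_0(\Omega)$. The solution of the obstacle problem is the unique $u_0\in H^1_0(\Omega)$ such that $u_0\ge g$ and
\begin{equation} \label{eq:VI}
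(\nabla u_0,\nabla(v-u_0))\ge (f,v-u_0) \quad \text{for all } v\in H^1_0(\Omega) \text{ with } v\ge g .
\end{equation}

Let $\calW:=H^1_0(\Omega)\times L^2(\Omega;\R^d)\times L^2(\Omega)$. For $\vp=(u,\vphi,\gamma)\in\calW$, we set $\|\vp\|_\calW^2:=\|\nabla u\|^2+\|\vphi\|^2+\|\gamma\|^2$ and define the multiplier $\lambda_\vp:=\gamma-\Div\vphi\in H^{-1}(\Omega)$, that is,
\[
\langle\lambda_\vp,w\rangle=(\gamma,w)+(\vphi,\nabla w), \qquad w\in H^1_0(\Omega).
\]
The admissible set and the least-squares functional are
\begin{gather}
K^\calW:=\{\vp\in\calW : u\ge g,\ \lambda_\vp\ge0\}, \notag \\
\calL(\vp):=\|\gamma+f\|^2+\|\nabla u-\vphi\|^2+\langle\lambda_\vp,u-g\rangle , \label{eq:calL}
\end{gather}
where $\lambda_\vp\ge0$ means that $\langle\lambda_\vp,w\rangle\ge0$ whenever $w\ge0$. Being a sum of inner products of continuous affine functions of $\vp$, the functional $\calL$ is continuous on $\calW$. On $K^\calW$, its three terms are nonnegative.

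\begin{proposition}[coercivity] \label{prop:coercivity}
The triple $\vp_0:=(u_0,\nabla u_0,-f)$ belongs to $K^\calW$ and $\calL(\vp_0)=0$. Moreover, with $C_0:=(6+2C_P)^2$,
\[
\|\vp-\vp_0\|_\calW^2\le C_0\,\calL(\vp) \quad \text{for all } \vp\in K^\calW .
\]
In particular, $\vp_0$ is the only minimizer of $\calL$ in $K^\calW$.
\end{proposition}

\begin{proof}
Taking $v=u_0+w$ with $w\ge0$ in \eqref{eq:VI} gives $\lambda_{\vp_0}\ge0$. Taking $v=g$ gives $\calL(\vp_0)\le0$, and hence $\calL(\vp_0)=0$.

Let $\vp\in K^\calW$, $t:=\calL(\vp)^{1/2}$ and $e:=u-u_0$. Each term in \eqref{eq:calL} is at most $t^2$, and so is $\langle\lambda_\vp,e\rangle$, because $e\le u-g$. By \eqref{eq:VI} with $v=u$,
\[
\|\nabla e\|^2\le(\nabla u,\nabla e)-(f,e)=(\nabla u-\vphi,\nabla e)-(\gamma+f,e)+\langle\lambda_\vp,e\rangle\le(1+C_P)\,t\,\|\nabla e\|+t^2 .
\]
Thus $\|\nabla e\|\le(2+C_P)t$. It remains to add the bounds $\|\vphi-\nabla u_0\|\le t+\|\nabla e\|$ and $\|\gamma+f\|\le t$.
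\end{proof}

\section{Description of the method} \label{sec:method}

\subsection{Admissible networks}
Let $v_\vTheta,\eta_\vTheta\colon\R^d\to\R$ and $\vpsi_\vTheta\colon\R^d\to\R^d$ be neural networks with parameters $\vTheta\in\R^m$. The architecture is arbitrary: each network is computed from $x$ by finitely many scalar activations and affine combinations, whose coefficients are constants or entries of $\vTheta$. We fix a function $a\colon\R\to[0,\infty)$ and a Lipschitz function $\dD$ on $\overline\Omega$ comparable to the distance to $\partial\Omega$. The trial functions of \cite{ABBB} are
\[
\vp_\vTheta=(u_\vTheta,\vphi_\vTheta,\gamma_\vTheta):=\big(g+\dD\,a(v_\vTheta),\ \vpsi_\vTheta,\ \Div\vpsi_\vTheta+a(\eta_\vTheta)\big).
\]

\begin{assumption} \label{ass:main}
The function $a$ and the activations of $v_\vTheta$ and $\vpsi_\vTheta$ are locally Lipschitz, the activations of $\eta_\vTheta$ are Borel and locally bounded, and
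\begin{equation} \label{eq:H1} \tag{H1}
\inf_{\vTheta\in\R^m}\|\vp_\vTheta-\vp_0\|_\calW\to0 \quad \text{as } m\to\infty .
\end{equation}
\end{assumption}

This is weaker than \cite[Assumption 4.1]{ABBB}, which imposes global conditions on $a$ and the activations and also requires, for the parameter bound $R$, that
\begin{equation} \label{eq:H2} \tag{H2}
\vTheta\mapsto\vp_\vTheta \text{ is continuous from } \BR \text{ to } \calW .
\end{equation}
Every $\vp_\vTheta$ lies in $K^\calW$, since $u_\vTheta-g$ is a nonnegative Lipschitz function vanishing on $\partial\Omega$ and $\lambda_{\vp_\vTheta}=a(\eta_\vTheta)\ge0$.

\subsection{The sampled loss}
To evaluate the loss at points, we fix Borel representatives of $f$ and $\nabla g$, a bounded one of $\nabla\dD$, and locally bounded ones of $a'$ and of the derivatives of the activations of $v_\vTheta,\vpsi_\vTheta$. Spatial derivatives are computed by the chain rule, as in back propagation; for each $\vTheta$ they agree a.e.\ with the weak derivatives. Then
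\[
G(\vTheta,\cdot):=|\gamma_\vTheta+f|^2+|\nabla u_\vTheta-\vphi_\vTheta|^2+\gamma_\vTheta(u_\vTheta-g)+\vphi_\vTheta\cdot\nabla(u_\vTheta-g)
\]
defines a Borel function on $\R^m\times\Omega$. For $|\vTheta|\le R$, each layer preserves the uniform boundedness of values and, in $v_\vTheta$ and $\vpsi_\vTheta$, of gradients. Hence $u_\vTheta-g$, $\nabla(u_\vTheta-g)$, $\vphi_\vTheta$ and $\gamma_\vTheta$ are bounded on $\BR\times\Omega$, and
\begin{equation} \label{eq:envelope}
|G(\vTheta,\cdot)|\le s:=C_{m,R}\,(1+|f|^2+|\nabla g|^2)\in L^1(\Omega) \quad \text{for } |\vTheta|\le R .
\end{equation}

Let $X_1,X_2,\ldots$ be independent random points, uniformly distributed in $\Omega$, and let $Q_Nh:=\frac{|\Omega|}{N}\sum_{k=1}^N h(X_k)$. The exact and sampled losses are
\[
L(\vTheta):=\calL(\vp_\vTheta)=\int_\Omega G(\vTheta,x)\,dx, \qquad L_N(\vTheta):=Q_NG(\vTheta,\cdot).
\]
Given a realization of the points, we call a sequence $\{\vTheta_N\}\subset\BR$ \emph{minimizing} if
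\begin{equation} \label{eq:minimizing}
L_N(\vTheta_N)-\inf_{|\vTheta|\le R}L_N(\vTheta)\to0 \quad \text{as } N\to\infty .
\end{equation}
In \cite{ABBB}, the two terms in \eqref{eq:minimizing} are assumed to have a common limit. That limit is almost surely finite by \eqref{eq:envelope}, so the sequences considered there are minimizing.

\section{Convergence analysis} \label{sec:analysis}

\subsection{Convergence of the method}
All we need to know about the quadrature, besides the strong law of large numbers, is the inequality
\begin{equation} \label{eq:one-sided}
\limsup_{N\to\infty}L(\vTheta_N)\le\limsup_{N\to\infty}L_N(\vTheta_N).
\end{equation}
We prove it by two independent arguments, one for each reading of the theorem. The second uses the following pointwise counterpart of \eqref{eq:H2} at a parameter $\vTheta$:
\begin{equation} \label{eq:H2p} \tag{H2$'$}
\text{for a.e. } x\in\Omega, \text{ the function } G(\cdot,x) \text{ is continuous at } \vTheta .
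\end{equation}
The exceptional set of points $x$ may depend on $\vTheta$, which leaves room for kinks and steps.

\begin{lemma}[sampling] \label{lem:sampling}
Let Assumption \ref{ass:main} hold and let $T\subset\R^m$ be compact.
\begin{enumerate}[(a)]
\item If $T_N\subset T$ are nonrandom finite sets with $\log\#T_N=o(N)$, then almost surely \eqref{eq:one-sided} holds for all sequences with $\vTheta_N\in T_N$.
\item If \eqref{eq:H2p} holds at every $\vTheta\in T$, then almost surely \eqref{eq:one-sided} holds for all sequences in $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ be given by \eqref{eq:envelope} for a ball containing $T$.

(a) For $M\in\N$, set $G^M:=G\,\chi_{\{s\le M\}}$. By Hoeffding's inequality, for every $\delta>0$,
\[
P\Big(\max_{\vTheta\in T_N}\Big|Q_NG^M(\vTheta,\cdot)-\int_\Omega G^M(\vTheta,\cdot)\Big|>\delta\Big)\le2\,\#T_N\,\exp\Big(-\frac{N\delta^2}{2M^2|\Omega|^2}\Big).
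\]
This is summable in $N$, so the maximum tends to zero almost surely. Since $|G-G^M|\le s\chi_{\{s>M\}}$, the strong law gives $\limsup_N\max_{T_N}|L_N-L|\le2\int_{\{s>M\}}s$ almost surely. Now let $M\to\infty$.

(b) For each open ball $B$ with rational center and radius that meets $T$, set $G_B(x):=\inf_{\vTheta\in B\cap T}G(\vTheta,x)$. Then $|G_B|\le s$, and $G_B$ is Lebesgue measurable because the sets $\{G_B<t\}$ are projections of Borel sets. Almost surely, $Q_NG_B\to\int_\Omega G_B$ for all these countably many balls. Fix such a realization and any sequence in $T$. Choose a subsequence that attains the left-hand side of \eqref{eq:one-sided} and converges to some $\vTheta\in T$. By \eqref{eq:H2p} and dominated convergence, that side equals $L(\vTheta)$. If $B\ni\vTheta$, the subsequence eventually stays in $B$, so the right-hand side is at least $\int_\Omega G_B$. As $B$ shrinks to $\vTheta$, this integral tends to $L(\vTheta)$, again by \eqref{eq:H2p} and dominated convergence.
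\end{proof}

\begin{theorem}[convergence] \label{teo:convergence}
Let Assumption \ref{ass:main} hold and let $\eps>0$. There is $m_0\in\N$ and, for each $m\ge m_0$, a radius $R_0>0$, both nonrandom, such that for every $R\ge R_0$ the estimate
\begin{equation} \label{eq:conclusion}
\|\vp_{\vTheta_N}-\vp_0\|_\calW\le\eps \quad \text{for all sufficiently large } N
\end{equation}
holds in the following senses.
\begin{enumerate}[(a)]
\item For every sequence $\{\vTheta_N\}\subset\BR$, it holds for almost every realization for which the sequence is minimizing. More generally, given nonrandom finite sets $T_N\subset\BR$ with $\log\#T_N=o(N)$, almost surely it holds for all minimizing sequences with $\vTheta_N\in T_N$.
\item If \eqref{eq:H2p} holds at every $\vTheta\in\BR$, almost surely it holds for all minimizing sequences.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\calL$ is continuous and $\calL(\vp_0)=0$, hypothesis \eqref{eq:H1} provides, for every large $m$, some $\vTheta^*\in\R^m$ with $C_0L(\vTheta^*)<\eps^2$. Let $R\ge R_0:=1+|\vTheta^*|$. We apply in turn Proposition \ref{prop:coercivity}, the corresponding part of Lemma \ref{lem:sampling} (with $T_N=\{\vTheta_N\}$ for a single sequence), property \eqref{eq:minimizing}, and the strong law at $\vTheta^*$:
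\begin{equation} \label{eq:chain}
\begin{split}
\frac1{C_0}\limsup_{N\to\infty}\|\vp_{\vTheta_N}-\vp_0\|_\calW^2
&\le\limsup_{N\to\infty}L(\vTheta_N)\le\limsup_{N\to\infty}L_N(\vTheta_N)\\
&\le\limsup_{N\to\infty}L_N(\vTheta^*)=L(\vTheta^*)<\frac{\eps^2}{C_0}.
\end{split}
\end{equation}
This proves \eqref{eq:conclusion}.
\end{proof}

\begin{remark}[finite precision]
The minimizing property was used only for the comparison with $\vTheta^*$. Under \eqref{eq:H2}, $L$ is continuous, and we may take $\vTheta^*$ with dyadic entries. It then belongs to the grid $T_N=\BR\cap2^{-\lfloor\sqrt N\rfloor}\mathbb{Z}^m$ for large $N$. Thus, under exactly the hypotheses of \cite{ABBB}, the minimizers of $L_N$ over these grids almost surely satisfy \eqref{eq:conclusion}, whether or not they satisfy \eqref{eq:minimizing}.
\end{remark}

\subsection{Continuity properties of neural networks}
The proof is complete, and we now show that part (b) applies to the usual networks.

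\subsubsection{Continuous activations}
The next result covers ReLU, SoftPlus and $\tanh$ networks of any depth, with $a(t)=\max\{t,0\}$ or $a(t)=t^2$.

\begin{proposition}[pointwise continuity] \label{prop:continuity}
Under Assumption \ref{ass:main}, suppose that the activations of $\eta_\vTheta$ are continuous, and that $a'$ and the derivatives of the activations of $v_\vTheta,\vpsi_\vTheta$ are continuous at every point outside a Borel null set $D\subset\R$. Then \eqref{eq:H2p} holds at every $\vTheta_0\in\R^m$.
\end{proposition}

\begin{proof}
The values of all neurons are continuous in $\vTheta$. We show by induction over the layers of $a(v_\vTheta)$ and $\vpsi_\vTheta$ that, for a.e.\ $x$, their spatial gradients are continuous at $\vTheta_0$. Affine combinations preserve this property. Suppose that $z_\vTheta$ has it, and consider $\nabla\sigma(z_\vTheta)=\sigma'(z_\vTheta)\nabla z_\vTheta$. At a.e.\ $x$ with $z_{\vTheta_0}(x)\notin D$, both factors are continuous at $\vTheta_0$. The gradient of a Lipschitz function vanishes a.e.\ on the preimage of a null set \cite[Theorem 6.19]{LL}. Hence, at a.e.\ remaining $x$, the second factor tends to $\nabla z_{\vTheta_0}(x)=0$ while the first stays bounded.
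\end{proof}

\subsubsection{Step activations}
In the hybrid networks of \cite[Section 4.3.2]{ABBB}, the first layer of $\eta_\vTheta$ consists of neurons $H(\va_i\cdot x+b_i)$, $1\le i\le\ell$, with $H=\chi_{[0,\infty)}$. Let $a$ and the other activations be as in Proposition \ref{prop:continuity}. Replacing each $(\va_i,b_i)$ by its normalization, and $(\bm0,0)$ by $(\bm0,1)$, leaves $G$ unchanged and sends $\BR$ into a compact set $T$ on which all these pairs are unit vectors. At a point of $T$ we have $\va_i\cdot x+b_i\ne0$ for a.e.\ $x$, so that for a.e.\ $x$ the first layer is locally constant in the parameters. Therefore \eqref{eq:H2p} holds on $T$. Lemma \ref{lem:sampling}(b) yields \eqref{eq:one-sided} for all sequences in $\BR$, and \eqref{eq:chain} gives the conclusion of Theorem \ref{teo:convergence}(b), with no degenerate parameters excluded.

\section{A counterexample} \label{sec:counterexample}

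We finally show that \eqref{eq:H2p} cannot be replaced by \eqref{eq:H2} in Theorem \ref{teo:convergence}(b), even for the shallow networks of \cite[Section 4.3.1]{ABBB}. In the proof of \cite[Theorem 4.2]{ABBB}, hypothesis \eqref{eq:H2} gives a.e.\ convergence of the integrands along a subsequence of a given sequence of parameters. If the sequence is chosen after the sample, the exceptional set may contain all the sample points. We exploit this through the familiar fact that every finite set has a translate inside a given dense open set.

Let $U\subset\R$ be open and dense with $|U|\le1$, and set
\[
\sigma(t):=\int_0^t\chi_U, \qquad \sigma':=\chi_U .
\]
Then $\sigma$ is Lipschitz and strictly increasing, and $|\sigma(t)|\le\min\{1,|t|\}$; in particular, it is not a polynomial. We take
\[
\Omega=(0,32), \quad g=0, \quad f(x)=-x^{-1/4}, \quad \dD(x)=\min\{x,32-x\}, \quad a(t)=\max\{t,0\}.
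\]
Each of $v_\vTheta,\psi_\vTheta,\eta_\vTheta$ has the form $B\cdot\sigma(Ax+c)$ with its own $A,B,c\in\R^n$, so that $m=9n$. As $f\le0$, we have $u_0=0$ and $\vp_0=(0,0,|f|)$.

\begin{proposition}[failure of convergence] \label{prop:counterexample}
These data satisfy \cite[Assumption 4.1]{ABBB}, including \eqref{eq:H1} and \eqref{eq:H2}. Nevertheless, there is $\eps>0$ such that almost surely, for all $n$ and $R$, every minimizing sequence satisfies $\|\vp_{\vTheta_N}-\vp_0\|_\calW>\eps$ for all large $N$.
\end{proposition}

\begin{proof}
\emph{The hypotheses.} Shallow networks with a continuous nonpolynomial activation are dense in $C(\overline\Omega)$ \cite[Theorem 3.1]{Pinkus}. Taking $v_\vTheta=\psi_\vTheta=0$ and $\eta_\vTheta$ close to $|f|$ in $L^2(\Omega)$ gives \eqref{eq:H1}. Next, $h=\sigma(Ax+c)$ depends continuously on $(A,c)\in\R^2$ in the uniform norm, and $\|h'\|^2=A\,(\sigma(32A+c)-\sigma(c))$ is continuous too. So $h$ is weakly continuous in $H^1(\Omega)$ with continuous norm, and hence strongly continuous. Taking the positive part and multiplying by $\dD$ are continuous operations on $H^1(\Omega)$, and \eqref{eq:H2} follows.

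\emph{Small radii.} Let $R_1:=(4+\sigma(1)^{-2})^{1/2}$. If $|\vTheta|\le R_1$ then, for any $n$,
\[
|\gamma_\vTheta|\le|B_\psi||A_\psi|+|B_\eta|\,(32|A_\eta|+|c_\eta|)\le34R_1^2 .
\]
Since $f$ is unbounded, $\|\vp_\vTheta-\vp_0\|_\calW\ge\delta:=\|(|f|-34R_1^2)_+\|>0$. We set $\eps:=\min\{1/4,\delta/2\}$, which settles the case $R\le R_1$.

\emph{Large radii.} Let $R>R_1$. Dropping the subscript $\vTheta$, we have
\begin{equation} \label{eq:G-example}
G=(\gamma+f)^2+\gamma u+\big((u')^2-u'\psi+\psi^2\big).
\end{equation}
The set $\bigcap_{k\le N}(U-X_k)$ is open and dense, so it contains some $c\in(0,1)$. The networks $v=\sigma(1)^{-1}\sigma(0\cdot x+1)\equiv1$, $\psi=-\sigma(x+c)$ and $\eta=0$ have parameters of norm at most $R_1$. They satisfy $u=\dD$, $|u'|\le1$, $|\psi|\le1$, and $\gamma(X_k)=-1$ for all $k\le N$. By \eqref{eq:G-example} and the strong law, almost surely and for all $n$ and $R>R_1$,
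\begin{equation} \label{eq:negative}
\limsup_{N\to\infty}\inf_{|\vTheta|\le R}L_N(\vTheta)\le\int_\Omega\big((1+|f|)^2+3-\dD\big)\le128+96-256=-32 .
\end{equation}
On the other hand, for any $\vTheta$ the last bracket in \eqref{eq:G-example} is nonnegative and $fu\le0$, so
\[
G\ge(\gamma+f)^2+(\gamma+f)u\ge-u^2/4 .
\]
If $\|\vp_\vTheta-\vp_0\|_\calW\le1/4$, then $u^2\le32\|u'\|^2\le2$ everywhere, and thus $L_N(\vTheta)\ge-16$. By \eqref{eq:negative}, a minimizing sequence has only finitely many such terms.
\end{proof}

\begin{remark}
The statement in \cite{ABBB} also presupposes that $I_N:=\inf_{|\vTheta|\le R}L_N(\vTheta)$ has a limit. For each $m$ and $R$ this holds almost surely, by a standard argument (cf.\ \cite[Lemma 2.4.5]{vdVW}). Indeed, $I_N$ is a symmetric function of $X_1,\ldots,X_N$, measurable for the same reason as $G_B$, and $L_{N+1}$ is the average of the $N+1$ losses obtained by deleting one point. Hence $I_{N+1}\ge E[I_N\mid\mathcal F_{N+1}]$, where $\mathcal F_N$ consists of the events invariant under permutations of the first $N$ points. So $I_N$ is a reversed supermartingale, bounded in $L^1$ by \eqref{eq:envelope}, and it converges. The example therefore meets every hypothesis of \cite[Theorem 4.3]{ABBB}.
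\end{remark}

\end{document}
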